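# Right Answers can Buy Time to Think: Efficient Self-Directed Learning of DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-directed learner chooses the order in which it predicts the labels of all instances, and pays only for its mistakes. Rivest and Yin used one-way functions to build a concept class that is easy to teach, but on which every self-directed learner with polynomial time per prediction makes superpolynomially many mistakes. We ask how simple such a class can be. The natural candidate is the class of DNF formulas, which is believed to be hard even with membership and equivalence queries. We show that it is easy in this model. We give a deterministic learner that uses polynomial time per prediction and polynomial space, and makes polynomially many mistakes on every DNF formula and, more generally, on every polynomial-weight threshold of parities. A second, randomized learner makes $O(sn)$ expected mistakes on $s$-term formulas in $n$ variables, matching the bound of the halving algorithm. We also show that for every class closed under restriction, polynomial time on average is as good as polynomial time for each prediction. Assuming local pseudorandom generators, efficient learning stops at depth three.

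## 1 Introduction

This paper is about the running time of a learner that chooses its own questions. In self-directed learning, introduced by Goldman, Rivest, and Schapire [8], the learner repeatedly selects a new instance, predicts its label, and is told the answer. Rivest and Yin [22] require two quantities to be polynomially bounded:

- the number of mistakes over the whole domain, and
- the time spent in each stage.

They showed that a suitably modified family of pseudorandom functions defeats every such learner, although a teacher can identify any member of the family with $n$ examples.

Goldman and Sloan [9] gave self-directed learners for monomials, monotone DNF formulas, and boxes. Later work has treated the mistake bound without time limits [4, 6] and linear classifiers [7]. For general DNF formulas with $s$ terms and $n$ variables, the halving algorithm makes $O(sn)$ mistakes but is not efficient. The best bounds we know on time and mistakes together come from simulating exact learners. They are $\mathrm{poly}(n)\,2^{\tilde O(\sqrt s)}$, due to Alman, Nadimpalli, Patel, and Servedio [1], and $2^{O(n^{1/3}\log s\log n)}$, due to Klivans and Servedio [15]. Jackson's algorithm [13] runs in polynomial time, but its hypothesis may be wrong on an inverse-polynomial fraction of the $2^n$ instances.

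When an adversary chooses the order, DNF formulas are hard to learn under a standard pseudorandomness assumption [5], and membership queries do not help if one-way functions exist [2]. It is therefore natural to ask whether the separation of Rivest and Yin can be realized by DNF formulas. More generally, how simple can a class be and still defeat every efficient self-directed learner?

We show that DNF formulas cannot realize the separation. We construct a deterministic learner, with polynomial time per stage and polynomial space, that makes $O(n^2W^4)$ mistakes on every threshold of parities of weight $W$. This class contains DNF formulas, unions of affine subspaces, and majorities of conjunctions, with $W$ linear in their size. The learner simply takes the instances in counting order. With a freer choice of order, we reduce the bound for DNF formulas to $O(sn)$ in expectation. On the other side, circuits of depth three do defeat every efficient learner, provided that local pseudorandom generators exist.

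The reason for the positive results is that a correct prediction costs nothing and gives the learner one more stage in which to compute. The difficulty is that the learner needs time just after a mistake, when it can least trust its predictions. We resolve this with a hierarchy of learners, in which the faster ones answer while the slower ones think. As a by-product, we obtain a general theorem: for classes closed under restriction, a bound on the total time can always be converted into a bound on each stage. Like every learner in this model, ours runs for $2^n$ stages, so there is no conflict with the hardness results above.

The closest work in form is that of Kosoy [16], who predicts sequences with polylogarithmic time, space, and mistakes when they are generated by small automata or straight-line programs. One of her algorithms also keeps a dictionary at each scale. DNF formulas, however, can require exponentially large automata. We use several known tools: the perceptron argument [18], Winnow [17], multiplicative weights over kernels [14], and the approximation of a kernel by a few characters [21]. Revising the features whenever a linear learner errs too often is also the plan of [1]. Spreading a computation over later operations is a familiar device in data structures [20].

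In §2 we define the model, and in §3 we review thresholds of parities and local generators. In §4 we construct the learner that uses counting order. In §5 we prove the general theorem and the $O(sn)$ bound. In §6 we discuss the limits of these results, and §7 lists open problems.

## 2 The learning model

A *concept* is a function $f:\{0,1\}^n\to\{-1,+1\}$. A *concept class* is a family $\{\mathcal C_{n,s}\}$ of sets of concepts, where $s$ is a size parameter. The learner knows $n$ and $s$. A class is *closed under restriction* if fixing all but $k$ variables of a concept in $\mathcal C_{n,s}$ always gives a concept in $\mathcal C_{k,s}$.

We identify a term $T$ with the nonempty subcube on which it is true, and write $|T|$ for its number of literals. Logarithms are to base 2.

### Efficient self-directed learning

There are $2^n$ stages. In each, the learner selects an instance that it has not selected before, predicts its label, and receives the true label. The learner is *efficient* if every stage takes time $\mathrm{poly}(n,s)$. It is deterministic unless we say otherwise. As in [22], $optM_S(\mathcal C_{n,s})$ denotes the worst-case number of mistakes of the best efficient learner.

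We identify $x$ with the integer $\sum_i x_i2^{i-1}$, and call $0,1,\dots,2^n-1$ the *counting order*. A *$k$-block* is a set of $2^k$ consecutive integers beginning at a multiple of $2^k$. Equivalently, it is a subcube whose free variables are $x_1,\dots,x_k$.

### An example

The hard class of [22] has $2^n$ concepts, each computable in polynomial time from an $n$-bit key. Add $n$ irrelevant variables in the low-order positions. In counting order, every label is now repeated $2^n$ times.

During the repetitions the learner cannot go wrong. It can use these stages to examine the keys one at a time, tallying the votes on the next label of those keys that agree with the true labels of its past mistakes. This is the halving algorithm, and it makes at most $n+1$ mistakes. Thus irrelevant variables destroy the hardness of the class.

A general DNF formula has no irrelevant variables, and the learner does not know in advance which predictions will be safe.

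## 3 Some background on parities and generators

For $b\in\{0,1\}^n$, let $\chi_b(x)=(-1)^{b\cdot x}$. For an integer $W\ge1$, the class $\mathcal P_{n,W}$ of *thresholds of parities of weight $W$* consists of the concepts $f$ for which there are real numbers $c_b$ with

$$\sum_b|c_b|\le W\qquad\text{and}\qquad f(x)\sum_b c_b\chi_b(x)\ge1\quad\text{for all }x. \tag{1}$$

Exponentially many $c_b$ may be nonzero. The following fact is standard (compare [13]).

**Lemma 1** *Let $1\le t\le s$. If $f$ is positive exactly on the points that lie in at least $t$ of $s$ given affine subspaces of $\mathbb F_2^n$, then $f\in\mathcal P_{n,4s}$. In particular, this holds for every $s$-term DNF formula.*

**Proof.** The indicator of an affine subspace is a product of factors $(1\pm\chi_b)/2$, so its coefficients have total absolute value at most 1. Take twice the sum of the indicators and subtract $2t-1$. □

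A *local generator* is a family of functions $G:\{0,1\}^N\to\{0,1\}^{N^2}$ with two properties. Each output bit reads $d$ seed bits, for a constant $d$. Polynomial-size circuits have only negligible advantage in distinguishing the output on a random seed from a random string. The existence of such generators is a common assumption [10, 12]. We use it only in Theorem 11.

## 4 The power of right answers

In this section we construct an efficient learner for $\mathcal P_{n,W}$. We begin with a lemma that compresses an exponentially long table of weights.

Fix $\kappa:\{0,1\}^2\to\{-1,0,1\}$, and for $a,z\in\{0,1\}^k$ let $\phi_a(z)=\prod_i\kappa(a_i,z_i)$. Parities are the case $\kappa(a_i,z_i)=(-1)^{a_iz_i}$. Let $w$ be a nonnegative function on $\{0,1\}^k$ that is not identically zero. We write $\mathbf E_w$ for the average over $a$ with probabilities proportional to $w(a)$, and $\mathbf E_\Gamma$ for the average over a list $\Gamma$. We call $\Gamma$ an *$\varepsilon$-sketch* of $w$ if

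$$|\mathbf E_\Gamma\,\phi_a(z)-\mathbf E_w\,\phi_a(z)|\le\varepsilon\qquad\text{for all }z\in\{0,1\}^k.$$

**Lemma 2** *Let $1/\varepsilon$ be a positive integer, and let the values of $w$ be $B$-bit integers supplied by a subroutine. An $\varepsilon$-sketch of length $16(k+1)^3/\varepsilon^2$ can be computed deterministically with $2^k$ calls to the subroutine, further time $2^k\,\mathrm{poly}(k,B,1/\varepsilon)$, and space $\mathrm{poly}(k,B,1/\varepsilon)$.*

The proof is in the appendix. It is essential that the time is proportional to $2^k$, although even checking a sketch directly takes time $4^k$.

Let $r=8W^2$. The learner follows the counting order and consists of *levels* $k=0,1,\dots,n$. Level $k$ sees only the coordinates $x_1,\dots,x_k$ of an instance. It keeps a list of *reports*, initially empty. A report $R$ is a sequence of $r$ pairs $(u_i,y_i)\in\{0,1\}^k\times\{-1,+1\}$. The reports of the level define weights on $a\in\{0,1\}^k$:

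$$g_R(a)=\Big(\frac1r\sum_{i=1}^r y_i\chi_a(u_i)\Big)^2,\qquad w(a)=\prod_R\big(1+g_R(a)\big).$$

Each level is either *asleep* or *awake*, and all start asleep. A stage has three steps.

**Step 1:** Every sleeping level works on a $(1/r)$-sketch $\Gamma$ of its weights, with respect to parities. Level $k$ divides this computation into $2^k$ equal installments and performs one per stage. It wakes as soon as it has performed the last. In particular, level 0 wakes in the first stage.

**Step 2:** The highest awake level, say $k$, is *in charge*. It begins a new *run* if it was not in charge in the previous stage, or if the current instance is the first of a $k$-block. Let $u$ be the first $k$ coordinates of the current instance. Let $(u_1,y_1),\dots,(u_j,y_j)$ be the first $k$ coordinates and true labels of the mistakes made so far in this run. The prediction is $+1$ if and only if

$$\sum_{i=1}^j y_i\,\mathbf E_\Gamma\,\chi_a(u_i\oplus u)\ge0.$$

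**Step 3:** If this prediction is the $r$-th mistake of the run, level $k$ files the $r$ mistakes as a report and falls asleep.

A run of level 0 lasts one stage, so level 0 never files a report, and some level is always in charge. A level $k\ge1$ that files a report is still asleep at the next prediction, so its run ends. Hence every run has at most $r$ mistakes.

**Theorem 3** *The learner above is efficient, uses polynomial space, and makes $O(n^2W^4)$ mistakes on every $f\in\mathcal P_{n,W}$.*

We prove the theorem through two lemmas. The first shows that a level files few reports over its whole life, even though it works in many different blocks.

**Lemma 4** *Level $k$ files at most $2kW^2$ reports.*

**Proof.** Consider a report $R=((u_i,y_i))_{i\le r}$, and let $w$ and $\Gamma$ be the weights and sketch in use during its run. We show that $g_R$ is small on average under $w$, but large on the parities of the target.

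Put $\sigma_j(a)=\sum_{i\le j}y_i\chi_a(u_i)$. Then

$$\mathbf E_\Gamma\,\sigma_j^2=\mathbf E_\Gamma\,\sigma_{j-1}^2+2y_j\sum_{i<j}y_i\,\mathbf E_\Gamma\,\chi_a(u_i\oplus u_j)+1.$$

The middle term is at most 0, because the prediction on $u_j$ was wrong. Thus $\mathbf E_\Gamma\,\sigma_r^2\le r$, that is, $\mathbf E_\Gamma\,g_R\le1/r$. Also

$$g_R(a)=r^{-2}\sum_{i,j}y_iy_j\chi_a(u_i\oplus u_j),$$

so the sketch property gives $\mathbf E_w\,g_R\le2/r=1/(4W^2)$. Filing $R$ multiplies the total weight $Z=\sum_aw(a)$ by $1+\mathbf E_w\,g_R$. Initially $Z=2^k$, so after $t$ reports

$$\log Z\le k+\frac{t}{2W^2}. \tag{2}$$

Now take coefficients $c_b$ as in (1). Let $\mu$ be the distribution on $b\in\{0,1\}^n$ proportional to $|c_b|$, and let $\bar b$ be the first $k$ coordinates of $b$. The instances $x^1,\dots,x^r$ behind the report lie in one $k$-block. Hence $\chi_b(x^i)=\pm\chi_{\bar b}(u_i)$, with a sign that does not depend on $i$. By (1),

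$$1\le\frac1r\sum_iy_i\sum_bc_b\chi_b(x^i)\le\sum_b|c_b|\sqrt{g_R(\bar b)}\le W\sqrt{\mathbf E_\mu\,g_R(\bar b)}.$$

So $\mathbf E_\mu\,g_R(\bar b)\ge1/W^2$. The distribution $\mu$ is the same for every report, and $\log(1+g)\ge g$ for $0\le g\le1$. After $t$ reports, therefore,

$$\log Z\ge\mathbf E_\mu\log w(\bar b)\ge\frac t{W^2}.$$

Together with (2), this gives $t\le2kW^2$. □

**Lemma 5** *There are at most $4nF+1$ runs, where $F=2nW^2+1$.*

**Proof.** By Lemma 4, each of the levels $1,\dots,n$ sleeps at most $F$ times. The level in charge changes only when one of them falls asleep or wakes, which happens at most $2nF$ times.

Every other run, except the first, begins because a level $k<n$ is in charge at the first instance of a $k$-block. Level $k+1$ is then asleep. One sleep of level $k+1$ covers fewer than $2^{k+1}$ consecutive predictions, and so includes at most two first instances of $k$-blocks. There are therefore at most $2nF$ such runs. □

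**Proof of Theorem 3.** The number of mistakes is at most $r(4nF+1)=O(n^2W^4)$.

A level holds $t\le2nW^2$ reports, so $r^{2t}w(a)$ is an integer computable in time $\mathrm{poly}(n,W)$. By Lemma 2, level $k$ computes a sketch in time $2^k\,\mathrm{poly}(n,W)$ and polynomial space. Each installment thus takes polynomial time, and a stage contains at most $n+1$ installments. Steps 2 and 3 take polynomial time because the sketches have polynomial length. □

### Remarks

The proof uses only one property of the counting order: the instances of every block appear consecutively. The theorem therefore also holds for the reflected Gray code, and for any depth-first traversal of the tree of blocks, even one chosen adaptively by an adversary.

In such an order, mistakes that come close together lie in a few small blocks, and a small block needs little computation. Mistakes that come far apart leave the learner time to think.

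## 5 The power of choosing the order

The learner of §4 relies on the same parities serving in every block. A learner that may interleave different regions of the domain needs no such structure.

**Lemma 6** *Partition the domain into nonempty sets $S_0,\dots,S_h$, and let $A_j$ be a self-directed learner for the instances in $S_j$. Suppose that $A_j$ takes at most $q|S_{j+1}|$ steps in total for $j<h$, and that $A_h$ takes at most $q$ steps. Then the learners can be interleaved, without changing their predictions, so that at most $(h+1)q$ of their steps are simulated in each stage.*

**Proof.** Call $A_j$ *unfinished* if it has not yet issued predictions for all of $S_j$. In each stage, go through the unfinished learners in increasing order of $j$, and continue each for $q$ steps. As soon as one issues an instance and a prediction, use these for the stage, return the label to that learner, and end the stage.

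Suppose that in some stage no prediction is issued, and let $A_j$ be the last unfinished learner. It has just run for $q$ steps without reaching its next prediction, so $j<h$. Then $A_{j+1}$ is finished, having issued predictions in $|S_{j+1}|$ earlier stages. In each of those stages $A_j$ ran for $q$ steps. Counting the present stage, $A_j$ has run for more than $q|S_{j+1}|$ steps, a contradiction. □

**Theorem 7** *Let $\{\mathcal C_{n,s}\}$ be closed under restriction. Suppose that some self-directed learner makes at most $M(n,s)$ mistakes and takes total time at most $2^np(n,s)$, where $p$ is a polynomial and $M,p\ge1$ are nondecreasing in $n$. Then*

$$optM_S(\mathcal C_{n,s})\le(n+1)M(n,s).$$

*If the given learner uses polynomial space, so does the efficient one.*

**Proof.** For $j<n$, let $S_j$ consist of the instances whose highest nonzero coordinate is $x_{n-j}$, and let $S_n=\{0\}$. These sets are subcubes, and $|S_j|\le2|S_{j+1}|$. Run a copy of the given learner on the restriction of the target to each $S_j$, and apply Lemma 6 with $q=2p(n,s)$. □

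Thus a class closed under restriction has an efficient learner with polynomially many mistakes if and only if it has a learner with polynomially many mistakes and total time $2^n\,\mathrm{poly}(n,s)$.

We now use Lemma 6 to sharpen the bound for DNF formulas. The learners $A_j$ will run Winnow [17] over all terms. There are $3^k$ terms on $k$ variables, which is too many, but only $2^k$ of them contain a given positive example. Put $L=\lceil\log4n\rceil$.

**Lemma 8** *Let $k\le n$. There is a deterministic polynomial-space on-line learner that, for every DNF formula $f$ with at most $s$ terms on $k$ variables and every sequence of distinct instances, takes total time $2^k\,\mathrm{poly}(n,s)$ and makes at most*

$$3+4\sum_{T\in f}\big(4+\min\{L|T|,2k\}\big)$$

*mistakes.*

**Proof.** For every term $T$ let $\pi(T)=2^{-\min\{L|T|,2k\}}$. Then

$$\sum_T\pi(T)\le(1+2^{1-L})^k+(3/4)^k<3.$$

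The learner stores the examples on which it errs. If $T$ contains $t\ge1$ stored positive examples and no stored negative example, let $w(T)=2^{t-1}\pi(T)$. Otherwise let $w(T)=0$. Put $V(x)=\sum_{T\ni x}w(T)$. The learner estimates $V(x)$ to within 1, and predicts positive if and only if the estimate is at least 2.

Let $P$ be the number of mistakes on positive examples. At each of them $V(x)<3$, so doubling the existing weights adds less than 3. Terms receiving weight for the first time add less than 3 over the whole execution. The total weight ever added is thus at most $3+3P$. A mistake on a negative example removes weight $V(x)\ge1$. Hence there are at most $3+4P$ mistakes in all.

A term $T$ of $f$ contains no negative example. If it contains $t\ge2$ stored positive examples, then $2^{t-2}\pi(T)\le V(x)<3$ just before the last of them, $x$, was stored. So $t\le4+\min\{L|T|,2k\}$. Summing over the terms of $f$ bounds $P$ and gives the stated mistake bound.

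It remains to compute the estimates. For a stored positive example $p$ and $a\in\{0,1\}^k$, let $T_{p,a}$ be the term that contains $p$ and whose free variables are those with $a_i=1$. Let $w_p(a)=w(T_{p,a})$ if $p$ is the first stored positive example in this term, and let $w_p(a)=0$ otherwise. Take $\kappa(0,1)=0$ and $\kappa=1$ elsewhere. Then $\phi_a(x\oplus p)$ is the indicator of $x\in T_{p,a}$, and

$$V(x)=\sum_p\sum_aw_p(a)\,\phi_a(x\oplus p).$$

The numbers $4^kw_p(a)$ are integers computable in polynomial time. After each mistake, use Lemma 2 to compute a sketch $\Gamma_p$ of every nonzero $w_p$, with $\varepsilon=1/(3+3P)$ for the current value of $P$. Let $Z_p=\sum_aw_p(a)$. Since $\sum_pZ_p\le3+3P$, the quantity

$$\sum_pZ_p\,\mathbf E_{\Gamma_p}\,\phi_a(x\oplus p)$$

is within 1 of $V(x)$ for every $x$. Each of the at most $2^k$ predictions takes polynomial time, and each of the $O(sn)$ mistakes takes time $2^k\,\mathrm{poly}(n,s)$. □

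**Theorem 9** *There is an efficient polynomial-space randomized learner that makes $O(sn)$ expected mistakes on every $s$-term DNF formula. Whatever its random choices, it makes $O(sn^2/\log n)$ mistakes.*

**Proof.** Choose a random ordering of the variables and an independent random point $\rho\in\{0,1\}^n$. Let $h=\lfloor n/L\rfloor$. For $0\le j\le h$, let $Q_j$ be the subcube in which the first $jL$ variables of the ordering agree with $\rho$. Put $S_j=Q_j\setminus Q_{j+1}$ for $j<h$, and $S_h=Q_h$.

Let $A_j$ go through $S_j$ in counting order, applying Lemma 8 to the restriction of the target to $Q_j$. We have $|Q_j|\le2^{L+1}|S_{j+1}|$ and $|Q_h|\le2^L\le8n$. So Lemma 6 applies with $q=\mathrm{poly}(n,s)$, and the number of mistakes is at most

$$3(h+1)+4\sum_{T\in f}\ \sum_{j:\,T\cap Q_j\ne\emptyset}\big(4+\min\{L|T|,2n\}\big). \tag{3}$$

This is always $O(sn^2/\log n)$.

For the expectation, fix a term $T$ with $\ell$ literals. The number $D$ of its literals that $\rho$ violates is binomial with parameters $\ell$ and $1/2$, so $\mathbf E[1/(D+1)]\le2/(\ell+1)$. Let $\tau$ be the number of variables that precede all the violated ones in the ordering, with $\tau=n$ if $D=0$. Then $\mathbf E[\tau\mid D]=(n-D)/(D+1)$, and so $\mathbf E\,\tau\le2n/(\ell+1)$.

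The term $T$ meets $Q_j$ only if $jL\le\tau$. Since $L\ge2$, the expected contribution of the indices $j\ge1$ to the inner sum in (3) is at most

$$\frac{2n}{(\ell+1)L}\,(4+L\ell)\le4n.$$

The index $j=0$ contributes at most $2n+4$. Hence (3) has expectation $O(sn)$. □

## 6 Discussions

We first return to teaching. Theorem 3 and Lemma 1 rule out the separation of [22] for all classes of depth two, since negating the labels handles CNF formulas.

**Corollary 10** *Suppose that the concepts in $\mathcal C_n$ are DNF or CNF formulas of polynomial size, or thresholds of parities of polynomial weight. Then $optM_S(\mathcal C_n)$ is polynomially bounded. In particular, a teacher can save only polynomially many mistakes.*

We next observe that Theorem 9 cannot be improved when $n^2\le s\le2^{n/2}$, even with unlimited time. Split an instance into an address of $\lceil n/2\rceil$ bits and a string $y$ of $\lfloor n/2\rfloor$ bits. Take all the terms $y_iy_j$ with $i<j$. For each of $\lfloor s/2\rfloor$ addresses $\alpha$, add the term "the address is $\alpha$ and $y_i=0$ for all $i\in I_\alpha$", where the sets $I_\alpha$ are independent and uniformly random. The formula has at most $s$ terms. At these addresses, the instances in which $y$ has a single 1 receive independent random labels, so every learner makes $\Omega(sn)$ expected mistakes. In this range, the limits on time and space cost a randomized learner only a constant factor.

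Finally, we show that one more layer of gates restores hardness. Local generators were applied to depth-three circuits, for learning from random examples, in [3, 5]. Here the construction must withstand a learner that sees the entire truth table. We arrange this by using only $O(\log s)$ variables.

**Theorem 11** *If local generators exist, then no efficient self-directed learner makes $\mathrm{poly}(n,s)$ mistakes on all depth-three circuits with $n$ inputs and $s$ gates.*

**Proof.** Suppose that an efficient learner makes at most $(ns)^e$ mistakes, where $e$ is a positive integer. Let $c=4e$, and let $N$ be a large power of two. Cut the output of the generator into $N$-bit pieces $G_1,\dots,G_N$. For a seed $z$, define

$$F_z(i_1,\dots,i_c,p)=\text{bit $p$ of }G_{i_c}(\cdots G_{i_1}(z)\cdots).$$

This is the tree construction of [11] with constant depth. Replacing the polynomially many calls to $G$ by random strings, one at a time from the root down, shows that the table of all $N^{c+1}$ values of $F_z$ is pseudorandom.

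An instance consists of indices $i_1,\dots,i_c$ and a position $p_v\in\{1,\dots,N\}$ for each node $v$ of a complete $d$-ary tree of height $c$. Thus $n=O(\log N)$. Call the instance *valid* if, for every node $v$ of height $\ell\ge1$, the children of $v$ carry in order the $d$ positions read by bit $p_v$ of $G_{i_\ell}$. There is exactly one valid instance for each tuple $(i_1,\dots,i_c,p_{\rm root})$. Let $f_z$ be positive on the valid instances with $F_z(i_1,\dots,i_c,p_{\rm root})=1$, and negative elsewhere.

Then $f_z$ is an OR, over the constantly many assignments of bits $\beta_v$ to the nodes with $\beta_{\rm root}=1$, of the AND of the following conditions:

- each bit of each child's position is as validity requires;
- each leaf $v$ has $z_{p_v}=\beta_v$;
- at each node $v$ of height $\ell\ge1$, bit $p_v$ of $G_{i_\ell}$ takes the value $\beta_v$ when it reads the bits assigned to the children.

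There are $O(\log N)$ conditions. Each depends on at most $2\log N+1$ bits of the instance, and so is a CNF formula with at most $2N^2$ clauses. For large $N$, therefore, $f_z$ has a depth-three circuit with at most $s=N^3$ gates, and the learner makes at most $N^c$ mistakes on it.

Given a table of $N^{c+1}$ bits, label the valid instances from the table and all other instances negative. Run the learner through all $2^n=\mathrm{poly}(N)$ stages. Accept if it obeys the protocol and its time bound and makes at most $N^c$ mistakes. This test is a polynomial-size circuit, and it accepts the table of every $F_z$. On a random table, each prediction on a valid instance is wrong with probability $1/2$ independently of the past, so the test accepts with probability $o(1)$. This contradicts pseudorandomness. □

## 7 Open problems

The $O(sn)$ bound of Theorem 9 depends on a random choice of subcubes. We do not know whether an efficient deterministic learner can attain it in polynomial space, or how close to it one can come in counting order.

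Theorem 7 reduces efficient self-directed learning, for classes closed under restriction, to prediction in time nearly linear in the length of the truth table. It would be interesting to know whether this is possible for intersections of two halfspaces, or for thresholds of polynomially many parities with unbounded weights.

## Appendix: Proof of Lemma 2

We combine the merge-and-reduce method [19] with the method of conditional expectations. The saving comes from the product form of $\phi$: the strings of one $j$-block need to be tested against only $2^j$ values of $z$.

Put $\delta=\varepsilon/(k+1)$, $\lambda=\delta/8$, and $m=16(k+1)/\delta^2$. For strings of length $j\le k$, $\phi$ denotes the product over their $j$ coordinates.

*Reducing.* Let $\nu$ be a distribution on at most $2m$ strings in $\{0,1\}^j$, whose probabilities have a common denominator of polynomial length. We find a list of $m$ strings whose average of $\phi_a(z)$ is within $\delta$ of the average under $\nu$, for every $z\in\{0,1\}^j$.

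Let $\Delta_a(z)=\phi_a(z)-\mathbf E_{a'\sim\nu}\,\phi_{a'}(z)$, so that $|\Delta_a(z)|\le2$. For strings $a^1,\dots,a^t$, define

$$\Psi_t=\sum_{z\in\{0,1\}^j}\ \sum_{\eta=\pm1}\ \prod_{i=1}^t\big(1+\eta\lambda\Delta_{a^i}(z)\big).$$

All factors are positive, and $\Psi_0=2^{j+1}$. If $a^{t+1}$ is drawn from $\nu$, the expectation of $\Psi_{t+1}$ is $\Psi_t$. By trying every string in the support, we can therefore choose $a^{t+1}$ so that $\Psi_{t+1}\le\Psi_t$.

After $m$ choices, each product is at most $2^{j+1}$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, for every $z$ and $\eta$ we have

$$\eta\lambda\sum_{i=1}^m\Delta_{a^i}(z)-4\lambda^2m\le k+1.$$

It follows that

$$\Big|\frac1m\sum_{i=1}^m\Delta_{a^i}(z)\Big|\le4\lambda+\frac{k+1}{\lambda m}=\delta.$$

The procedure evaluates $O(m^2)$ sums. Each has $2^{j+1}$ rational terms with a common denominator of polynomial length, and can be accumulated exactly, one term at a time. So it takes time $2^j\,\mathrm{poly}(k,B,1/\varepsilon)$ and polynomial space.

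*Merging.* For a $j$-block $I\subseteq\{0,1\}^k$, let $Z_I=\sum_{a\in I}w(a)$. If $Z_I>0$, let

$$\Phi_I(z)=\frac1{Z_I}\sum_{a\in I}w(a)\,\phi_{a_1\cdots a_j}(z),\qquad z\in\{0,1\}^j.$$

We recursively compute $Z_I$ and, when it is positive, a list of $m$ strings in $\{0,1\}^j$ whose average of $\phi_a(z)$ is within $j\delta$ of $\Phi_I(z)$ for all $z$.

For $j=0$, call the subroutine once and take $m$ copies of the empty string. For $j\ge1$, split $I$ into halves $I_0$ and $I_1$ according to $a_j$. Omitting a half of weight zero, we have

$$\Phi_I(z)=\sum_{b\in\{0,1\}}\frac{Z_{I_b}}{Z_I}\,\kappa(b,z_j)\,\Phi_{I_b}(z_1\cdots z_{j-1}).$$

Append the bit $b$ to each entry of the list for $I_b$, and give that entry probability $Z_{I_b}/(mZ_I)$. Because $|\kappa|\le1$, the resulting distribution $\nu$ approximates $\Phi_I$ within $(j-1)\delta$. Reducing $\nu$ gives the required list.

The list for the whole cube has error at most $k\delta\le\varepsilon$, and so is an $\varepsilon$-sketch. For each $j$ there are $2^{k-j}$ blocks, each costing time $2^j\,\mathrm{poly}(k,B,1/\varepsilon)$. The total time is therefore $2^k\,\mathrm{poly}(k,B,1/\varepsilon)$. A depth-first recursion stores $O(k+1)$ lists at any moment, so the space is polynomial. □
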